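# A SHORT PROOF OF THE SWITCHING THEOREM FOR (0, 1)-MATRICES WITH GIVEN MARGINALS AND ZERO DIAGONAL

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* Rao, Jana and Bandyopadhyay proved that square (0, 1)-matrices with zero diagonal and the same marginals are connected by switches along alternating rectangles and compact alternating hexagons. We derive their theorem, with its bound on the number of switches, from one inequality obtained by subtracting two rows of the difference of the matrices.

*AMS subject classification.* 05B20, 05C07, 05C20, 60J10.

*Keywords and phrases.* (0, 1)-matrices, structural zeros, switching, Hamming distance, irreducibility.

## 1. INTRODUCTION

A directed network is often tested against random networks with the same out-degrees and in-degrees. These are usually sampled by making small changes to the adjacency matrix, and one needs to know that the changes can reach every admissible matrix.

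When there are no structural zeros, Ryser (1957) showed that changes in $2\times2$ submatrices suffice. When the diagonal must remain zero they do not, since they cannot reverse a directed triangle on three nodes. Rao, Jana and Bandyopadhyay (1996, Theorem 2) showed that this reversal is the only further move needed, and they bounded the number of moves. Their theorem makes their Markov chain irreducible, and it serves the same purpose for recent samplers such as that of Nie, Wang and Zhang (2026).

The original proof studies a longest alternating path of a special kind in a coloured bipartite graph. Later proofs decompose the difference of the two matrices into alternating cycles and break the long cycles into short ones. The simplest that we know is obtained by specializing an argument of Erdős, Kiss, Miklós and Soukup (2013).

The proof given here needs no auxiliary graph, no long paths or cycles and no extremal choice. We take any column in which the matrices differ, and any two rows in which they differ there in opposite directions. These three indices lead directly to a switch that brings the matrices closer. Section 2 contains the whole proof and relies on no earlier result. Section 3 puts it in the form of an algorithm, and Section 4 compares it with earlier proofs and identifies the borrowed ideas.

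## 2. THE SWITCHING THEOREM

Fix the row sums and the column sums, and let $\mathfrak C$ consist of the $n\times n$ (0, 1)-matrices which have these sums and zero diagonal. Let $\mathbf A=((a_{ij}))\in\mathfrak C$.

*Definition.* Four distinct off-diagonal cells $ij,kj,il,kl$ form an *alternating rectangle* in $\mathbf A$ if $a_{ij}=a_{kl}\ne a_{kj}=a_{il}$. For distinct $i,j,k$, the six cells $ij,jk,ki,ji,kj,ik$ form a *compact alternating hexagon* in $\mathbf A$ if the first three contain 1 and the last three contain 0.

A *switch* complements the entries of one such rectangle or hexagon. The resulting matrix is again in $\mathfrak C$, and a second switch on the same cells undoes the first.

**Theorem** (Rao, Jana and Bandyopadhyay). *Let $\mathbf A,\mathbf B\in\mathfrak C$, and let $t$ be the smaller of the number of 1's and the number of off-diagonal 0's in $\mathbf A$. Then at most $t$ switches transform $\mathbf A$ into $\mathbf B$.*

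*Proof.* The matrix $\mathbf D=\mathbf A-\mathbf B=((d_{ij}))$ has entries $0,\pm1$, and its diagonal entries, row sums and column sums are zero. Let $h$ be the number of its non-zero entries. Call a switch in $\mathbf A$ or in $\mathbf B$ *useful* if it lowers $h$ by at least 2. We show that a useful switch exists whenever $\mathbf D\neq\mathbf 0$.

Suppose that no rectangle gives one. We claim that

$$d_{ij}=1,\ \ d_{kj}=-1\quad\Longrightarrow\quad d_{ki}=1,\ \ d_{ik}=-1. \tag{1}$$

The indices $i,j,k$ here are necessarily distinct. If $d_{il}<d_{kl}$ for some $l\notin\{i,j,k\}$, then $a_{il}<a_{kl}$ or $b_{il}>b_{kl}$, so $ij,kj,il,kl$ is an alternating rectangle in $\mathbf A$ or in $\mathbf B$ respectively. The matrices differ in at least three of these four cells, so the switch would be useful. Hence $d_{il}\ge d_{kl}$ for all such $l$. Subtracting row $k$ of $\mathbf D$ from row $i$ and keeping only the terms $l=j,i,k$, we get

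$$0=\sum_l\,(d_{il}-d_{kl})\ \ge\ 2-d_{ki}+d_{ik},$$

which proves (1). The same argument for the transposed matrices gives

$$d_{ij}=1,\ \ d_{ik}=-1\quad\Longrightarrow\quad d_{jk}=1,\ \ d_{kj}=-1. \tag{2}$$

Now a non-zero column of $\mathbf D$ contains entries $d_{ij}=1$ and $d_{kj}=-1$. By (1), $d_{ki}=1$ and $d_{ik}=-1$. Applying (2) to the pair $d_{ij},d_{ik}$ gives $d_{jk}=1$, and applying it to the pair $d_{ki},d_{kj}$ gives $d_{ji}=-1$. These six cells form a compact alternating hexagon in $\mathbf A$, and switching it lowers $h$ by 6.

Thus at most $h/2$ useful switches make the two matrices equal. Those made on the side of $\mathbf A$, followed in reverse order by those made on the side of $\mathbf B$, lead from $\mathbf A$ to $\mathbf B$. Finally, $\mathbf D$ has $h/2$ entries $1$, all at 1's of $\mathbf A$, and $h/2$ entries $-1$, all at off-diagonal 0's of $\mathbf A$. So $h/2\le t$. ∎

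*Remark 1.* If $\mathbf A\ne\mathbf B$, the last useful switch makes the matrices equal and therefore lowers $h$ by 4 or 6. So the proof gives the slightly better bound $h/2-1\le t-1$. This bound also follows from the distance formula of Erdős, Király and Miklós (2013).

*Remark 2.* For $m\times n$ matrices without structural zeros, a rectangle may use any cells. If $d_{ij}=1$ and $d_{kj}=-1$, the sum $\sum_l(d_{il}-d_{kl})=0$ has a positive term and hence a negative one, which gives a useful rectangle as above. This proves Ryser's theorem with the bound $h/2$, and so also Theorem 1 of Rao, Jana and Bandyopadhyay (1996).

## 3. SOME PRACTICAL CONSIDERATIONS

The proof uses (1) once and (2) twice, so three comparisons of rows or columns are enough to find a useful switch. In the following algorithm $l$ ranges over the indices other than $i,j,k$. A rectangle is switched in $\mathbf A$ if it is alternating there and in $\mathbf B$ otherwise, and $\mathbf D$ is updated after each switch.

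*Algorithm.*

Given: $\mathbf A,\mathbf B\in\mathfrak C$.

1. If $\mathbf D=\mathbf 0$, stop. Otherwise choose any $i,j,k$ with $d_{ij}=1$ and $d_{kj}=-1$.
2. If $d_{il}<d_{kl}$ for some $l$, switch $ij,kj,il,kl$ and go to 1.
3. If $d_{lj}<d_{lk}$ for some $l$, switch $ij,ik,lj,lk$ and go to 1.
4. If $d_{li}<d_{lj}$ for some $l$, switch $ki,kj,li,lj$ and go to 1.
5. Switch the hexagon on $i,j,k$ in $\mathbf A$ and go to 1.

If we maintain the number of non-zero entries in each column of $\mathbf D$, every pass takes $O(n)$ operations.

*Example.* With the diagonal cells marked by crosses, let

$$\mathbf A=\begin{bmatrix}\times&1&0&0\\0&\times&0&0\\1&0&\times&0\\0&1&1&\times\end{bmatrix},\qquad \mathbf B=\begin{bmatrix}\times&0&1&0\\0&\times&0&0\\0&1&\times&0\\1&1&0&\times\end{bmatrix}.$$

Here $h=6$. Take $(i,j,k)=(1,2,3)$. Step 2 finds nothing, and indeed $d_{31}=1$ and $d_{13}=-1$. In Step 3 we have $d_{42}<d_{43}$, and we switch the rectangle $12,13,42,43$ in $\mathbf B$. The matrices then differ only on the rectangle $31,32,41,42$, and one more switch makes them equal.

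## 4. COMPARISON WITH OTHER PROOFS

From Rao, Jana and Bandyopadhyay (1996) we have taken the plan of lowering the Hamming distance from either end, the use of a rectangle with three disagreeing cells, and the final count. Such rectangles are also the *strong crossing patterns* of Hara and Takemura (2009). The difficult part is to find a hexagon when there is no such rectangle. For this the original proof takes a longest alternating path with distinct indices, follows the colours of its chords, and separates two cases according to the parity of its length. Here that part is replaced by the inequality proving (1).

Berger and Müller-Hannemann (2009) and Erdős, Király and Miklós (2013) work with decompositions of the difference into alternating cycles. The latter take a decomposition with as many cycles as possible and distinguish three cases according to the position of the diagonal cells. Hara and Takemura (2009) state a theorem for arbitrary structural zeros, referring for the method of proof to Aoki and Takemura (2005).

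The argument of Erdős, Kiss, Miklós and Soukup (2013, Lemma 2.2 and Theorem 2.3), reduced to what the present theorem needs, has three parts.

(a) Represent the matrices by bipartite graphs and decompose their symmetric difference into alternating cycles.

(b) Show by induction that a cycle of length $2r$ can be complemented by at most $r-1$ moves along cycles with no admissible chord. An admissible chord divides the cycle into two. One of these is alternating, the other becomes alternating once the first has been processed, and processing the second restores the chord.

(c) Show that, for a zero diagonal, the cycles with no admissible chord are the rectangles and the compact hexagons.

That proof thus runs a recursion inside each member of a decomposition and then classifies the cases where the recursion stops. Section 2 uses none of (a), (b) and (c). Its only induction is the descent on $h$, and every configuration it examines has at most four indices. The cycle arguments do prove more in other directions: they allow arbitrary structural zeros and give an exact formula for a weighted switching distance. We claim neither of these.

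Finding a switch by comparing two rows is itself an old device, familiar from the Havel–Hakimi algorithm and its directed versions in Kleitman and Wang (1973) and Erdős, Miklós and Toroczkai (2010). There it is applied to a single matrix, so the nodes must be ordered by their degrees, and in the directed case it leads to an additional move on three arcs and four nodes. Applied to $\mathbf A-\mathbf B$ it needs no ordering, since all the sums vanish, and the diagonal can obstruct it only in the way recorded in (1). We have not seen this observation, or the resulting derivation of the hexagon, elsewhere.

We also recall that Anstee (1982) used $3\times3$ interchanges for matrices with prescribed entries. We have not been able to consult that paper, and it is not included in the comparison.

## 5. CONCLUSIONS

For square (0, 1)-matrices with zero diagonal, the switching theorem and its bound follow from three uses of one inequality. Any two opposite discrepancies in a column lead to a rectangle or a compact hexagon whose switch lowers the Hamming distance. The argument concerns connectivity and distance only, and gives no upper bound on the mixing time of the associated Markov chain.
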